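# Logarithmic Time Bayesian Inference by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

I give a short proof of Pennock's theorem on parallel exact inference. On a CREW PRAM, all posterior marginals of a polytree network with $n$ variables can be computed in $O(\log n)$ time by $n$ processors. For an arbitrary network with ranges of size at most $r$ and induced width $w$ after triangulation, the time is $O(r^{3w}\log n)$ with $n$ processors, or $O(w\log n)$ with $r^{3w}n$ processors. The proof writes down the message equations for both directions of every edge and substitutes them into one another. It uses one rewriting rule and one counting argument, and it allows any number of evidence variables.

## 1 INTRODUCTION

Message passing performs exact inference on a tree with a linear number of local computations (Pearl 1988; Lauritzen and Spiegelhalter 1988). Since each message waits for its inputs, however, a long path takes linear time no matter how many processors are available. Pennock (1998) showed that logarithmic time is attainable for every topology. His algorithm first finds prior marginals by a form of tree contraction. Then, for each observation in turn, it reroots the tree by an Euler tour, reverses arcs, absorbs the observation, and recomputes the marginals. The other routes that I know of also root the tree. They contract it according to a schedule and then undo the contraction in a second pass.

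This paper dispenses with the root, the schedule, and the second pass. The idea is that each message, whichever way it points, depends on a *tree* of other messages. A single local rule shrinks all of these overlapping trees at once:

> *If an equation has at most one unknown on its right side, substitute it into every equation that uses it.*

After $O(\log n)$ rounds, every right side is a constant. The rule is a classical one for evaluating expressions (see Section 7), and everything needed about it is proved here.

Section 2 fixes the model and states the theorem. Section 3 illustrates substitution on a chain. Section 4, the core of the proof, treats weighted trees. Sections 5 and 6 deduce the bounds for polytrees and for arbitrary networks. Section 7 compares the proof with earlier ones, and Section 8 concludes.

## 2 BAYESIAN NETWORKS

Let $W=\{A_1,\dots,A_n\}$, with $n\ge2$, be variables that take at most $r$ values each, where $r\ge 2$. A *Bayesian network* consists of a directed acyclic graph on $W$ and a conditional probability table (CPT) for each variable given its parents. It defines the distribution

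$$\Pr(W)=\prod_{j=1}^n \Pr(A_j\mid \mathbf{pa}(A_j)).$$

The network is a *polytree* if its underlying undirected graph is a tree. *Evidence* $E$ fixes the values of some variables, and we assume $\Pr(E)>0$. The *inference problem* is to compute $\Pr(A_j\mid E)$ for all $j$.

A *cluster tree* is an undirected tree with a set $C_u\subseteq W$ at each node $u$, such that:

1. the nodes whose clusters contain any given variable form a connected subtree;
2. each variable $A_j$ has one designated *home* node, whose cluster contains $A_j$ and $\mathbf{pa}(A_j)$.

Moralization and triangulation produce a cluster tree with at most $n$ nodes. The size $w$ of its largest cluster is the *induced width*.

I use Pennock's cost model. The machine is a concurrent-read, exclusive-write parallel random-access machine (CREW PRAM) with unit-cost arithmetic. The range $r$ is a constant, as is the maximum number of parents in a polytree. For an arbitrary network, the graph computations that produce the cluster tree are preprocessing, while all work on probability tables is counted. Polytrees get no preprocessing.

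Data are stored in the usual way. A tree is given by adjacency lists, held in an array with two cross-linked records per edge. Clusters and parent sets are listed in order of index, and tables are addressed in mixed radix.

**Theorem** (Pennock 1998, for a constant number of evidence variables). *For any evidence, the inference problem can be solved on a CREW PRAM*

- *(a) for polytrees, in $O(\log n)$ time with $n$ processors;*
- *(b) for arbitrary networks, in $O(r^{3w}\log n)$ time with $n$ processors, or in $O(w\log n)$ time with $r^{3w}n$ processors.*

## 3 AN EXAMPLE: SUBSTITUTION IN CHAINS

Write $\odot$ for the entrywise product of vectors, with matrix products performed first. In a chain $A_1\to\cdots\to A_n$, let $x_j(a)$ be the joint probability of $A_j=a$ and the evidence on $A_1,\dots,A_j$. Let $M_j$ be the CPT of $A_j$, and let $d_j$ be the 0–1 vector marking the values of $A_j$ that the evidence permits. Then $x_1$ is known, and $x_j=d_j\odot M_jx_{j-1}$. Substituting the equation for $x_{j-1}$ gives

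$$x_j=d_j\odot\bigl(M_j\operatorname{diag}(d_{j-1})M_{j-1}\bigr)x_{j-2}.$$

The new equation has the same form but reaches twice as far. If all equations are rewritten together, they are solved in $\lceil\log_2 n\rceil$ rounds. This is pointer jumping. The messages traveling against the arcs obey equations of the same form, so they can be solved during the same rounds.

## 4 INFERENCE IN TREES

Let $T$ be an undirected tree with $N$ nodes and maximum degree at most three. Each node $u$ has at most $q$ *states*, where $q\ge2$, and a vector $\phi_u$ indexed by them. Each edge $uv$ has a matrix $K_{uv}=K_{vu}^{\mathsf T}$ indexed by the states of its ends. A *labeling* of a subtree gives each of its nodes $u$ a state $a_u$. Its *weight* is

$$\prod_{u}\phi_u(a_u)\prod_{uv}K_{uv}(a_u,a_v),$$

where the products run over the nodes and edges of that subtree. For every $u$ and $a$, we want the total weight of the labelings of $T$ with $a_u=a$.

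### 4.1 WRITING THE EQUATIONS

For a neighbor $v$ of $u$, let $T_{uv}$ be the component containing $u$ when the edge $uv$ is cut. Also let $T_{uu}=T$. In both cases, let $x_{uv}(a)$ be the total weight of the labelings of $T_{uv}$ with $a_u=a$. The vectors we want are the $x_{uu}$.

Removing $u$ from $T_{uv}$ leaves the disjoint trees $T_{tu}$, one for each neighbor $t\ne v$ of $u$. Once $a_u$ is fixed, the sum over labelings factors into one sum for each of these trees. Hence

$$x_{uv}=\phi_u\odot\bigodot_{t\sim u,\ t\ne v}K_{ut}\,x_{tu}. \tag{1}$$

This is a system of $3N-2$ equations, one for each unknown vector.

### 4.2 SOLVING THE EQUATIONS

Every equation has the form

$$x=d\odot M_1y_1\odot\cdots\odot M_ky_k,\qquad 0\le k\le3, \tag{2}$$

with a known vector $d$, known matrices $M_i$, and unknowns $y_i$, called the *arguments* of $x$. Call $x$ *short* if $k\le1$. A short argument $y$ can be substituted into a factor $My$:

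$$My=\begin{cases}Me&\text{if the equation for $y$ is } y=e,\\[2pt] \bigl(M\operatorname{diag}(e)L\bigr)z&\text{if the equation for $y$ is } y=e\odot Lz.\end{cases}\tag{3}$$

In the first case, the known vector $Me$ is multiplied into $d$. In both cases the equation remains true, keeps the form (2), and has no more arguments than before. Table 1 gives the whole algorithm.

```
SUBSTITUTE(T)
  INPUT:  weighted tree T with N nodes, of degree at most three
  OUTPUT: every vector x_uv

1. write down the equations (1)
2. repeat ⌈log_{4/3} N⌉ times
3.    for each equation in parallel
4.       apply (3) once to each of its short arguments,
         using the equations as they stood before this round
```

Table 1: Solving All Message Equations Together.

**Claim.** *When the algorithm stops, no equation has an argument.*

*Proof.* Fix an unknown $x$. Its *unfolding* is the rooted tree with $x$ at the root and the unfoldings of its arguments as subtrees. This tree is used only in the analysis. By (1), the initial unfolding of $x_{uv}$ is a copy of $T_{uv}$, so it has fewer than $N$ non-root nodes.

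One round changes the unfolding as follows, reading from the top down. The root is kept. A child of a kept node is dropped if it is short, and is kept otherwise. If a dropped node has a child, that child is kept and takes its place. This is just line 4, applied at each kept node.

Suppose there are $m$ non-root nodes before the round. Together they have at most $m$ children, so at least $m/2$ of them are short. Each of these short nodes is either dropped or is the only child of a dropped node. Hence at least $m/4$ nodes are dropped.

After $\lceil\log_{4/3}N\rceil$ rounds, the number of non-root nodes is therefore less than one. ∎

Every equation now reads $x=d$, so all the unknowns have been found.

A round costs each equation a constant number of products of matrices and vectors of dimension at most $q$. One processor does these in $O(q^3)$ time. A team of $q^3$ processors does them in $O(\log q)$ time, by forming all scalar products at once and adding them in pairs. Each equation is written to fresh memory by its own processor or team, so writes are exclusive. SUBSTITUTE thus takes

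$$O(q^3\log N)\quad\text{or}\quad O(\log q\,\log N) \tag{4}$$

time, with one or $q^3$ processors per equation, respectively.

## 5 INFERENCE IN POLYTREES

I first turn any cluster tree into an input for SUBSTITUTE, and then observe that a polytree is its own cluster tree.

### 5.1 WEIGHTING A CLUSTER TREE

Take a cluster tree with at most $n$ nodes. Replace each node of degree $k\ge1$ by a path of $k$ copies of its cluster, and attach one of the original edges to each copy. Variables at home in the node move to the first copy. Properties 1 and 2 still hold, all degrees are at most three, and there are $N<2n$ nodes. This takes constant time with $n$ processors, since the new nodes are the adjacency records and the new paths are the adjacency lists.

Let the states of $u$ be the assignments of values to $C_u$, and define the weights as follows.

- $K_{uv}(a,b)$ is 1 if $a$ and $b$ agree on $C_u\cap C_v$, and 0 otherwise.
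- $\phi_u(a)$ is a product with one factor for each variable $A_j$ at home in $u$. The factor is 0 if $a$ contradicts an observed value of $A_j$. Otherwise it is $\Pr(A_j\mid\mathbf{pa}(A_j))$, evaluated at $a$.

A labeling has weight zero unless all neighbors agree. By property 1, the labelings in which all neighbors agree correspond one-to-one with the assignments to $W$. By property 2, each CPT is used exactly once. So the weight of such a labeling is the probability of the assignment if it is consistent with $E$, and zero if not. Consequently,

$$x_{uu}(a)=\Pr(C_u=a,\ E). \tag{5}$$

To obtain $\Pr(A_j\mid E)$, take (5) at the home of $A_j$, sum out the other variables, and normalize.

### 5.2 THE CLUSTER TREE OF A POLYTREE

In a polytree, ignore the arc directions and give node $j$ the cluster $\{A_j\}\cup\mathbf{pa}(A_j)$, making it the home of $A_j$. The variable $A_j$ appears exactly at node $j$ and at its children, which form a connected set. This is therefore a cluster tree.

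Its clusters have a constant number of states, so each weight table and each final marginal takes constant time. There are fewer than $6n$ equations, and we give at most six to each of $n$ processors. By (4), the total time is $O(\log n)$. This proves part (a).

## 6 INFERENCE IN ARBITRARY NETWORKS

Apply Section 5.1 to the cluster tree of the triangulated network, with $q=r^w$. Use $n$ teams, consisting either of one processor each or of $q^3$ processors each. Each team handles a constant number of weight tables and equations, and one final marginal. It remains only to count the work before and after SUBSTITUTE.

A table $\phi_u$ or $K_{uv}$ has at most $q^2$ entries. Each entry is a product of at most $w$ factors, one per variable of $C_u$. Each factor is a CPT lookup or an equality test, and takes $O(w)$ steps including address calculation. One processor therefore fills the table in $O(w^2q^2)=O(q^3)$ time, since $w^2\le2^{w+1}\le2q$. With one processor per factor, $wq^2\le q^3$ processors fill it in $O(w)$ time.

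A final marginal requires decoding at most $q$ states, forming at most $r$ sums of at most $q$ terms, and normalizing. This takes $O(q^3)$ time with one processor, or $O(w+\log q)$ time with $q^3$ processors.

Adding these costs to (4), and using $\log q=w\log r=O(w)$, gives $O(r^{3w}\log n)$ time with $n$ processors and $O(w\log n)$ time with $r^{3w}n$ processors. This proves part (b). ∎

## 7 RELATED WORK

Pennock (1998) computes prior marginals by shrinking the ancestral polytrees of all variables together. The device of following one tree for each unknown comes from his analysis. His trees extend only toward ancestors, so evidence needs a separate mechanism, built from directed cluster polytrees, Euler tours, arc reversal, and a rerooting theorem. The unfoldings of (1) extend in every direction, which makes that mechanism and the bound on the number of observations unnecessary. He also outlines a refinement in terms of separating sets, which lies outside his main statement and is not treated here.

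The simplest earlier route that I know of combines the algebra of Delcher, Grove, Kasif, and Pearl (1996) with the parallel contraction of Abrahamson, Dadoun, Kirkpatrick, and Przytycka (1989). The copying of nodes to reduce degree, the family clusters of a polytree, and the product $M\operatorname{diag}(e)L$ are all used by Delcher et al. That route also permits arbitrary evidence, so I claim no novelty for this extension. Beyond the ingredients it shares with the present proof, it must:

- root the tree and number its leaves, using an Euler tour and list ranking;
- schedule leaf removals so that simultaneous removals do not interfere;
- verify that each removal preserves both the upward and the downward messages;
- store the contracted trees and revisit them to recover the removed nodes.

SUBSTITUTE never removes an equation, so it has no conflicts to avoid and nothing to recover. The count in Section 4.2 replaces all four steps.

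Another route first rebuilds the cluster tree with logarithmic depth and roughly triple width (Bodlaender and Hagerup 1998). This moves the contraction into the proof of the balancing theorem. Recent algorithms for phylogenetic likelihoods (Bryant, Scornavacca, and Swofford 2026) and for control on scenario trees (Sousa-Pinto 2026) also build an explicit hierarchy over a rooted tree.

Equations (1) are the standard division-free message equations (Pearl 1988; Shafer and Shenoy 1990). The two cases of (3) correspond to the RAKE and COMPRESS operations of Miller and Reif (1985), and the count is of the kind customary in tree contraction. I recall the formulation as *simultaneous substitution* from Rytter's work on expression evaluation. See Gibbons and Rytter (1988) for that subject, and Plandowski, Rytter, and Szymacha (1991) for sharp round counts of closely related procedures. The contribution here is the observation that this rule, applied to the entire unrooted system (1), is already a complete inference algorithm.

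## 8 CONCLUSION AND FUTURE WORK

Pennock's three bounds follow from the message equations and from one fact: substituting short equations removes at least a quarter of the non-root nodes of every unfolding. The only division of probabilities is the final one by $\Pr(E)$, so zero entries in the CPTs need no special care.

Like Pennock's algorithm, SUBSTITUTE uses concurrent reads and performs $O(n\log n)$ work on a polytree. Scheduled contraction can achieve linear work with exclusive reads. It would be interesting to obtain those savings with an equally short argument.
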